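# Link Prediction with Bounded Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional message passing scores a $k$-ary fact by marking its $k-1$ known nodes together and running a network on the marked hypergraph. We determine when this joint conditioning is necessary. For classes of relational hypergraphs closed under deleting facts, there are exactly two cases. If the class is nowhere dense, then for every depth there is a number $j$, independent of $k$, such that marking $j$ nodes at a time distinguishes everything that marking all of them does. Otherwise, at some fixed depth, all $k-1$ marks are needed for every $k$. The same boundary governs uniform expressiveness: on nowhere dense classes, first-order queries of bounded quantifier rank and arbitrary arity can be decoded from constant-size embeddings of $j$-tuples. Both upper bounds extend to monadically dependent classes of knowledge graphs, which may be dense. The second characterizes these classes and gives them a form of quantifier elimination.

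## 1 Introduction

A relational hypergraph stores facts $r(u_1,\dots,u_k)$ whose arity depends on the relation. In link prediction, all but one entry of a fact are given, and each node is scored as a candidate for the missing entry. Huang et al. (2025) introduced hypergraph conditional message passing neural networks (HC-MPNNs) for this task. An HC-MPNN marks the given nodes, called *sources*, and propagates the marks through the hypergraph.

**Motivation.** Each tuple of sources requires its own pass, so covering all $k$-ary queries takes $|V|^{k-1}$ passes. Huang et al. identify computational cost as a limitation and expect large $k$ to be a problem for any model. They justify $k$-ary encoders with two facts that no unary encoder separates. Pairwise distances already separate those facts. This leaves open whether sources must be encoded *jointly*, or whether small groups can be encoded separately and combined by a decoder.

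**Approach.** We fix the depth of the computation, let the query arity grow, and ask two questions about a class of hypergraphs:

1. *How many sources must be marked together to attain the distinguishing power of HC-MPNNs?*
2. *How large must the embedded tuples be if a query is to be decoded from embeddings of constant size?*

**Contributions.**

- We prove that a bounded number of sources suffices on every nowhere dense class of relational hypergraphs and every monadically dependent class of knowledge graphs. The depth of the network is unchanged (Theorem 4.1).
- On the same classes, we eliminate quantifiers using functions whose arity depends only on the class and the quantifier rank. This answers the second question for all of first-order logic (Theorem 4.4).
- We prove converses. For classes closed under deleting facts, each property is equivalent to nowhere denseness. For arbitrary classes of knowledge graphs, the second is equivalent to monadic dependence (Corollary 4.5).

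## 2 Related work

**Conditioning.** Marking query nodes underlies the labeling trick (Zhang et al., 2021) and NBFNet (Zhu et al., 2021). Huang et al. (2023; 2025) characterize its power by Weisfeiler-Leman tests. On unrestricted graphs, marking more nodes gives a strict hierarchy (Qian et al., 2022), and replacing conditioning by node embeddings can require very large embeddings (Shirzad et al., 2026). For complete invariants, the analogue of our first question is relational complexity (see Hartman et al., 2015). We know of no earlier characterization of the classes on which conditioning collapses at fixed depth.

**Structural graph theory.** Dvořák et al. (2013) eliminate quantifiers with unary functions on classes of bounded expansion, which answers our second question there with pairs. That scheme cannot be extended to all nowhere dense classes (Grobler et al., 2024). Theorem 4.4 shows that functions of higher but bounded arity suffice, and that they suffice up to the exact boundary of monadic dependence. We use the separation theorems of Nešetřil and Ossona de Mendez (2011), Dreier et al. (2024) and Bonnet et al. (2025).

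**Techniques.** The final count in Theorem 4.1 concerns an object resembling the pseudo-cubes of Daniely and Shalev-Shwartz (2014). The halving argument in Proposition 4.3 is in the spirit of Kahn et al. (1996). Lemma C.2 adapts the compression argument of Moran and Yehudayoff (2016); see also Chernikov and Simon (2015). The lower bounds use parity gadgets (Cai et al., 1992) and a Ramsey argument like that of Braunfeld et al. (2023).

## 3 Conditioning on relational hypergraphs

**Relational hypergraphs.** Fix a finite set $R$ of relation types. A relational hypergraph $G=(V,E,R,c)$ has a finite node set $V$, a set $E$ of facts over $R$, and a node coloring $c$. It is a *knowledge graph* if all relations are binary. Its *Gaifman graph* joins distinct nodes that occur in a common fact.

Classes restrict the facts but not the colors: every recoloring of a member is a member. A class is *deletion-closed* if it is closed under deleting facts, as is natural for incomplete data. The predicted relation need not belong to $R$.

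**Queries and stubs.** A *query* $(G,\mathbf u,v)$ consists of sources $\mathbf u=(u_1,\dots,u_s)$ and a candidate $v$, so that $k=s+1$. We say that $u_i$ carries the *label* $i$. A *stub* is a fact with one position blanked, such as $r(a,\square,b)$. Let $M(w)$ be the set of stubs that become facts when $w$ fills the blank.

**Conditional colors.** For $I\subseteq[s]$, define

$$
\chi_I^0(w)=\big(c(w),\{i\in I:u_i=w\}\big),\qquad
\chi_I^{\ell+1}(w)=\big(\chi_I^\ell(w),\{\!\{\chi_I^\ell(m):m\in M(w)\}\!\}\big).
$$

Here $\chi_I^\ell(m)$ is the stub $m$ with each node replaced by its color. If $I\subseteq J$, then $\chi_J^\ell$ refines $\chi_I^\ell$.

The coloring $\chi_{[s]}^L$ is the test $\mathsf{hcwl}_k$ of Huang et al. (2025) with the standard initialization, which depends only on a node's color and labels. It determines the output of every $L$-layer HC-MPNN so initialized, and on any given hypergraph some HC-MPNN attains it (their Theorem 5.1 and Appendix H).

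**Tame classes.** A class is *somewhere dense* if, for some $d\ge1$, its Gaifman graphs contain every $K_{N,N}$ with the edges replaced by paths of length $d$. Otherwise it is *nowhere dense*. Classes of bounded degree and classes excluding a minor are nowhere dense.

A class is *monadically dependent* if no first-order formula $\delta(x,y)$, over $R$ and finitely many colors, defines all bipartite graphs in it. Defining all bipartite graphs means that, for all finite $A,B$ and $F\subseteq A\times B$, some member contains $A$ and $B$ as disjoint node sets and satisfies $\delta(a,b)$ exactly when $(a,b)\in F$. On a monadically dependent class, every formula defines set systems of bounded VC dimension (Baldwin and Shelah, 1985). Examples include nowhere dense classes (Adler and Adler, 2014; Braunfeld et al., 2023) and dense ones such as the transitive closures of forests.

We call a class *tame* if it is a nowhere dense class of relational hypergraphs or a monadically dependent class of knowledge graphs.

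## 4 Bounded conditioning

### 4.1 A Weisfeiler-Leman analysis

A set $I$ *separates* two queries at depth $L$ if their candidates have different colors under $\chi_I^L$. The *conditioning order* $\operatorname{ord}_L(\mathcal C)$ is the least $j\ge1$ with the following property: for every $s$, any two queries over $\mathcal C$ that are separated by $[s]$ at depth $L$ are separated by at most $j$ labels at depth $L$. The two queries may lie in different hypergraphs. The order is infinite if no such $j$ exists.

**Theorem 4.1.** *Let $\mathcal C$ be a class of relational hypergraphs.*

1. *If $\mathcal C$ is tame, then $\operatorname{ord}_L(\mathcal C)$ is finite for every $L$.*
2. *If $\mathcal C$ is deletion-closed and somewhere dense, then there is a depth $L$ at which, for every $s\ge1$, some two queries are separated by $[s]$ but by no proper subset of $[s]$.*

By item (1), the score of any $L$-layer HC-MPNN, of any width, is a function of the colors $\chi_I^L(v)$ with $|I|\le j$. One function works throughout the class. Thus $|V|^j$ passes provide the full distinguishing power of HC-MPNNs for all query arities at once. Item (2) shows that outside this regime no source can be left out.

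**Example 4.2.** The theorem does not say that only $j$ sources influence the score. The property "every neighbor of $v$ is adjacent to some source" depends on all of them, even on planar graphs. If no neighbor is adjacent to two sources, a decoder recovers this property by adding the common-neighbor counts from $s$ single-source passes and comparing the sum with the degree of $v$. The theorem says that a recovery from small groups is possible for every network on every tame class. ⋄

The proof, in Appendix A, takes a minimal separating set of labels and finds three large groups of its sources that are far apart after a bounded modification of the hypergraph. Nodes near a source can imitate the colors of distant nodes, so locality alone does not finish the argument. We remove these coincidences by induction on the depth.

The order must depend on the depth, but it is polylogarithmic in the degree even without tameness.

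**Proposition 4.3.** *If $|M(w)|\le\Delta$ throughout $\mathcal C$, where $\Delta\ge1$, then $\operatorname{ord}_L(\mathcal C)\le(1+\log_2\Delta)^L$. Some class of ternary hypergraphs with $\Delta=4$ and bounded treewidth has $\operatorname{ord}_L\ge2^L$ for all $L$.*

### 4.2 Logical expressiveness

Colors have unbounded size. We now require embeddings whose size does not grow with the hypergraph.

An *encoding of order $j$* for a formula $\varphi(x_1,\dots,x_k)$ on $\mathcal C$ consists of a finite set $\Sigma$, a decoder $\operatorname{dec}:\Sigma^{k^j}\to\{0,1\}$, and a map $\operatorname{enc}_G:V^j\to\Sigma$ for each $G\in\mathcal C$, such that

$$
G\models\varphi(u_1,\dots,u_k)
\iff
\operatorname{dec}\Big(\big(\operatorname{enc}_G(u_{i_1},\dots,u_{i_j})\big)_{i_1,\dots,i_j\in[k]}\Big)=1 .
$$

The set $\Sigma$ and the decoder may depend on $\varphi$, but not on $G$. Like a shallow embedding, the encoder may break symmetries of $G$. The prediction is exact, and hence invariant.

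**Theorem 4.4.** *Let $\mathcal C$ be a class of relational hypergraphs.*

1. *If $\mathcal C$ is tame, then for every $q$ there is $j$ such that every first-order formula of quantifier rank at most $q$, with any number $k\ge1$ of free variables, has an encoding of order $j$.*
2. *If $\mathcal C$ is not monadically dependent, then there is $q$ such that, for every $k\ge2$, some $k$-ary formula of rank at most $q$ has no encoding of order $k-1$. This applies whenever $\mathcal C$ is deletion-closed and somewhere dense.*

Item (1) covers the logic $\mathrm{HGML}_c$ of Huang et al., as well as rules with cycles and arbitrary negation. Appendix C proves it by showing that every existential statement about $k$ nodes has a witness in a short list attached to boundedly many of them. The two theorems together give the following.

**Corollary 4.5.** *For a deletion-closed class $\mathcal C$ of relational hypergraphs, the following are equivalent:*

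- *(a) $\mathcal C$ is nowhere dense;*
- *(b) $\operatorname{ord}_L(\mathcal C)$ is finite for every $L$;*
- *(c) for every $q$, the formulas of rank at most $q$ have encodings of bounded order.*

*For an arbitrary class of knowledge graphs, (c) holds if and only if the class is monadically dependent, and in that case (b) holds too.*

## 5 Summary, discussion, and limitations

On deletion-closed classes, the number of nodes that must be encoded together is either bounded at every depth or as large as possible at some depth. Nowhere denseness decides which case occurs, for both distinguishing power and logical expressiveness.

These are structural results. The bounds on $j$ are large, and we claim no speed-up at the arities of current benchmarks. The encoders of Theorem 4.4 are not message passing networks, and we do not know whether they can be made invariant. We also leave open the upper bounds for monadically dependent classes that are somewhere dense and have relations of arity at least three.

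## A Proof of Theorem 4.1

To compare queries $(G,\mathbf u,v)$ and $(G',\mathbf u',v')$, we work in the disjoint union $H$ of $G$ and $G'$, where both $u_i$ and $u_i'$ carry label $i$. We call $H$ a *pair*. Its colors agree with those computed in its two halves. Every node of $H$ forms a query with the sources of its half, so a bound on the conditioning order applies to any two nodes of $H$.

For an integer-valued function $\mu$ on stubs, let $\pi_I^\ell\mu$ assign to each stub color the sum of $\mu$ over the stubs of that color under $\chi_I^\ell$. Write $\mu_{ww'}=\mathbf 1_{M(w)}-\mathbf 1_{M(w')}$. Then

$$
\chi_I^{\ell+1}(w)=\chi_I^{\ell+1}(w')
\iff
\chi_I^\ell(w)=\chi_I^\ell(w')\ \text{ and }\ \pi_I^\ell\mu_{ww'}=0. \tag{1}
$$

### A.1 Shields

A stub is *inside* a set $Z$ if all its nodes belong to $Z$.

**Definition A.1.** An *$(L,\sigma)$-shield* for $T\subseteq[s]$ is a chain $Z_0\supseteq\dots\supseteq Z_L$ of node sets such that:

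- (S1) The set of labels from $T$ carried by $w$ takes at most $\sigma$ values as $w$ ranges over $Z_0$.
- (S2) For each $\ell<L$, the set of stubs in $M(w)$ that are not inside $Z_\ell$ takes at most $\sigma$ values as $w$ ranges over $Z_{\ell+1}$.

The shield *covers* the stubs inside $Z_L$.

A shield for $T$ is a shield for every subset of $T$. The termwise union of two shields for $T$ is again a shield, and their parameters $\sigma$ add. Indeed, enlarging $Z_\ell$ intersects each set in (S2) with one fixed set of stubs.

We obtain shields from two kinds of auxiliary graph. A *$p$-reduction* of $G$ is a graph $D$ on $V$, with an exceptional set $S$, of one of these forms:

- (i) $|S|\le p$, and $D$ is the Gaifman graph with all edges incident to $S$ removed.
- (ii) $G$ is a knowledge graph, $S=\emptyset$, and $V$ has a partition into at most $p$ parts such that, for distinct $w,y$ not adjacent in $D$, whether $r(w,y)$ is a fact depends only on $r$ and the parts of $w$ and $y$.

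**Fact A.2.** *Let $\mathcal C$ be tame. For every $\rho$ there is $p$ such that for every $t$ there is $n$ with the following property. Every set of at least $n$ nodes in a member of $\mathcal C$ contains two subsets of size at least $t$ that are at distance greater than $\rho$ in some $p$-reduction.*

For nowhere dense classes, this follows from uniform quasi-wideness (Nešetřil and Ossona de Mendez, 2011). For monadically dependent classes of knowledge graphs, it follows from flip-breakability of binary structures (Dreier et al., 2024).

**Lemma A.3.** *Let $\mathcal C$ be tame and $L\ge0$. There is $\sigma$ such that, for every $t$, each pair with sufficiently many labels has label sets $T_1,T_2,T_3$ of size at least $t$, and an $(L,\sigma)$-shield for each, such that every stub is covered by at least two of the shields.*

*Proof.* Take $p$ from Fact A.2 for $\rho=4L+2$.

First consider two large node sets $W_1,W_2$ in one half. Apply Fact A.2 to $W_1$, obtaining a reduction $D$ and two large subsets. Each node of $W_2$ is within distance $2L+1$ of at most one of these subsets, so at least half of $W_2$ is farther than $2L+1$ from one of them. After discarding $S$, we have large sets $A_a\subseteq W_a\setminus S$, for $a=1,2$, at distance greater than $2L+1$. Put

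$$Z_\ell^a=\{w\text{ in this half}:\operatorname{dist}_D(w,A_a)>\ell\}.$$

Each chain satisfies (S2) with parameter $p+1$. In case (i), we have $S\subseteq Z_\ell^a$, and every stub of a node in $Z_{\ell+1}^a\setminus S$ is inside $Z_\ell^a$. In case (ii), the set in (S2) depends only on the part of $w$. Moreover, $Z_0^a$ avoids $A_a$.

Every stub of this half is inside $Z_L^1$ or $Z_L^2$. Otherwise it would contain a node within distance $L$ of $A_1$ and a node within distance $L$ of $A_2$. These nodes lie outside $S$, so they are equal or adjacent in $D$, a contradiction.

Now start with three sufficiently large label sets. Shrink them so that, in each half, the sources of each $T_a$ are either all equal or all distinct. If they are all equal in a half, give $T_a$ the constant chain consisting of that whole half. This is a shield with parameter $2$. For each half and each $a<b$ whose sources there are both of the distinct kind, apply the construction above and shrink $T_a,T_b$ accordingly. There are at most six such steps, so the final sets have size at least $t$.

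For each $a$, take the union of its chains, of which there are at most four. This is a shield with $\sigma=4(p+1)$. For all $a\ne b$, every stub is covered by shield $a$ or shield $b$. Hence it is covered by at least two shields. ∎

**Lemma A.4.** *Suppose that $\operatorname{ord}_\ell(\mathcal C)\le j$ for all $\ell\le L$, and let $(Z_\ell)$ be an $(L,\sigma)$-shield for $T$ in a pair. There is $K\subseteq[s]$ with $|K\cap T|\le(L+1)\sigma^2j$ such that $\chi_K^L$ and $\chi_{[s]}^L$ induce the same partition of $Z_L$.*

*Proof.* We construct sets $K_\ell$ with $|K_\ell\cap T|\le(\ell+1)\sigma^2j$ such that $\chi_{K_\ell}^\ell$ and $\chi_{[s]}^\ell$ induce the same partition of $Z_\ell$. For $K_0$, take $[s]\setminus T$ and add one distinguishing label for every two values in (S1).

Suppose that $K=K_\ell$ is constructed, with $\ell<L$. Every $J\supseteq K$ induces the same partition of $Z_\ell$ at depth $\ell$, and therefore the same partition of the stubs inside $Z_\ell$. So if $\mu$ is supported on those stubs, then

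$$\pi_K^\ell\mu=0\quad\Longrightarrow\quad\pi_J^\ell\mu=0. \tag{2}$$

Divide $Z_{\ell+1}$ into at most $\sigma$ parts according to the value in (S2), and fix two parts $X,Y$, possibly equal. Call $(w,w')\in X\times Y$ a *tie* if $K$ does not separate it at depth $\ell+1$. Both nodes of a tie lie in $Z_\ell$, so no $J\supseteq K$ separates them at depth $\ell$.

Let $(w,w')$ and $(y,y')$ be ties. The function $\mu_{ww'}-\mu_{yy'}=\mu_{wy}-\mu_{w'y'}$ is supported inside $Z_\ell$, and its image under $\pi_K^\ell$ is zero. By (2), we have $\pi_J^\ell\mu_{ww'}=\pi_J^\ell\mu_{yy'}$ for every $J\supseteq K$. By (1), each such $J$ separates either all ties in $X\times Y$ at depth $\ell+1$ or none of them.

If $[s]$ separates a tie, then so does a set $I$ of at most $j$ labels, because $\operatorname{ord}_{\ell+1}(\mathcal C)\le j$. Thus $K\cup I$ separates all ties in $X\times Y$. Adding these sets $I$, at most one for each $(X,Y)$, gives $K_{\ell+1}$. ∎

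### A.2 Proof of item (1)

We use induction on the depth. Clearly $\operatorname{ord}_0(\mathcal C)=1$. Suppose that $\operatorname{ord}_\ell(\mathcal C)\le j$ for all $\ell\le L$. Take $\sigma$ from Lemma A.3, put $t=(L+1)\sigma^2j+1$, and choose $s_0>j$ so that the lemma applies to pairs with at least $s_0$ labels. We show that $\operatorname{ord}_{L+1}(\mathcal C)\le s_0$.

Consider two queries separated at depth $L+1$. Keep only an inclusion-minimal separating set of labels, rename it $[s]$, and assume that $s\ge s_0$. The candidates $v,v'$ are not separated at depth $L$, since otherwise $j$ labels would suffice. By (1) and minimality,

$$
\pi_{[s]}^L\mu_{vv'}\ne0,\qquad
\pi_{[s]\setminus\{i\}}^L\mu_{vv'}=0\quad\text{for every }i\in[s]. \tag{3}
$$

Let $\Omega$ contain one stub of each color on which $\pi_{[s]}^L\mu_{vv'}$ is nonzero. Take the three shields from Lemma A.3. For shield $a$, take $K$ from Lemma A.4. Since $|T_a|\ge t$, there is a label $i\in T_a\setminus K$.

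Group $\Omega$ by color under $\chi_{[s]\setminus\{i\}}^L$. By (3), the nonzero weights in each group sum to zero, so each group has at least two members. Two covered members of a group would agree under $\chi_K^L$, and hence under $\chi_{[s]}^L$ by Lemma A.4. This is excluded by the choice of $\Omega$. Thus each shield covers at most half of $\Omega$.

Every stub is covered at least twice, so $2|\Omega|\le\frac32|\Omega|$. This contradicts $\Omega\ne\emptyset$. ∎

### A.3 Proof of item (2)

**Lemma A.5.** *Let $\mathcal C$ be deletion-closed and somewhere dense. There is $d\ge1$ such that, for all nonempty finite $A,B$ and $F\subseteq A\times B$, some $G_F\in\mathcal C$ with colors $0,\dots,d,\bot$ satisfies the following:*

1. *The nodes of colors $0$ and $d$ are $A$ and $B$. A Gaifman path colored $0,1,\dots,d$ joins $a$ to $b$ exactly when $(a,b)\in F$.*
2. *Every pair of permutations of $A$ and $B$ that preserves $F$ extends to an automorphism of $G_F$.*

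*Proof.* Take a member whose Gaifman graph contains a very large subdivided $K_{N,N}$, with paths $p_0(a,b)=a,\ p_1(a,b),\dots,p_d(a,b)=b$. For each edge of a path, choose a fact containing its ends. List the entries of these $d$ facts as $f_1(a,b),f_2(a,b),\dots$.

Order both sides. By the product Ramsey theorem, we may pass to sides of size at least $\max(3,|A|,|B|)$ on which two conditions hold. First, the relation types and the positions of the $p_h$ in the list do not depend on $(a,b)$. Second, the truth of

$$f_x(a,b)=f_y(a',b') \tag{4}$$

depends only on $x,y$ and the relative orders of $a,a'$ and of $b,b'$.

Suppose that (4) holds with $a<a'$. For $a_1<a_2<a_3$, it gives $f_x(a_1,b)=f_x(a_2,b)$ and $f_y(a_2,b')=f_y(a_3,b')$. By homogeneity, both maps ignore their first argument. The case $a>a'$ and the second argument are symmetric. Thus (4) depends only on $x,y$ and on whether $a=a'$ and $b=b'$.

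Restrict the sides to copies of $A$ and $B$. Give $p_h(a,b)$ color $h$, and all other nodes color $\bot$. Keep exactly the facts chosen for pairs in $F$. For permutations $\alpha,\beta$ preserving $F$, the map $f_x(a,b)\mapsto f_x(\alpha a,\beta b)$ is well defined. Extended by the identity, it is an automorphism. This proves (2).

If a fact chosen for $(a',b')$ contains $p_h(a,b)$, then $p_h$ ignores each argument in which the two pairs differ, so $p_h(a,b)=p_h(a',b')$. Hence each edge of a path colored $0,\dots,d$ lies on the subdivision path of a pair in $F$. Consecutive edges share an internal node, so they belong to the same pair. This proves (1). ∎

Apply the lemma with $A=\{v\}\cup([s]\times\{0,1\})$, and let $B$ be the set of even-weight vectors in $\{0,1\}^s$. Let $F$ join each $b\in B$ to $v$ and to every $(i,b_i)$. Put $u_i=(i,0)$, and obtain $\mathbf u'$ by replacing $u_1$ with $(1,1)$.

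Consider the property that a colored path leads from $v$ to a node of $B$ having a colored path to every source. It is determined by $\chi_{[s]}^{2d}(v)$. It holds for $\mathbf u$ and fails for $\mathbf u'$, so $[s]$ separates the queries at depth $2d$.

Now let $I\subsetneq[s]$. If $1\notin I$, the two source tuples agree on $I$. Otherwise, choose $l\notin I$ and flip coordinates $1$ and $l$ in both $A$ and $B$. The resulting automorphism fixes $v$ and sends $u_i$ to $u_i'$ for every $i\in I$. In neither case does $I$ separate the queries. ∎

## B Proof of Proposition 4.3

Let $j=\operatorname{ord}_L(\mathcal C)$, and suppose that $v,v'$ are separated at depth $L+1$ but not at depth $L$. Choose $\Omega$ as in Appendix A.2, so that $1\le|\Omega|\le2\Delta$. Any two of its members differ in relation type, in blank position, or in the color of an entry. Some set of at most $j$ labels therefore distinguishes them.

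Split $\Omega$ by such a set, keep a smallest nonempty class, and repeat. After at most $\log_2(2\Delta)$ steps, one stub remains. Let $J$ be the union of the label sets used. No other member of $\Omega$ shares this stub's color under $\chi_J^L$, so $\pi_J^L\mu_{vv'}\ne0$. Hence $\operatorname{ord}_{L+1}(\mathcal C)\le j(1+\log_2\Delta)$.

For the lower bound, take a complete binary tree of height $L$. Create nodes $(t,0),(t,1)$ for each tree node $t$. If $t$ has children $t_1,t_2$, add the four facts

$$r\big((t,a\oplus b),(t_1,a),(t_2,b)\big),\qquad a,b\in\{0,1\}.$$

The sources choose one node at each of the $2^L$ leaves, and the candidate is $(\text{root},0)$. With all labels, $L$ rounds determine the parity of the chosen bits. Flipping two leaves extends to an automorphism that fixes the candidate: flip $t$ whenever exactly one of these leaves lies in its subtree. Thus two source tuples differing at one leaf are separated by all $2^L$ labels and by no proper subset. ∎

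## C Proof of Theorem 4.4

We first treat a monadically dependent class $\mathcal G$ of colored undirected graphs. For a partition $\mathcal P$ of the nodes, a *$\mathcal P$-flip* complements the adjacency between selected pairs of parts, where a part may be paired with itself. An *$S$-flip* is a flip for the partition that makes each node of $S$ a singleton and groups the other nodes by their neighborhoods in $S$. Write $B_F^\rho(z)$ for the ball of radius $\rho$ around $z$ in a flip $F$.

**Fact C.1** (Bonnet et al., 2025; for definable flips see also Toruńczyk, 2023).

1. *For all $\rho$ and $\varepsilon>0$ there is $p$ such that, for every $G\in\mathcal G$ and probability distribution $\omega$ on its nodes, some flip $F$ with at most $p$ parts satisfies $\omega(B_F^\rho(z))\le\varepsilon$ whenever $\omega(z)\le\varepsilon$.*
2. *There is a constant $\gamma$ such that for every $p$ there is $p'$ with the following property. For every $G\in\mathcal G$ and partition $\mathcal P$ with at most $p$ parts, some $S$-flip $F$ with $|S|\le p'$ satisfies $\operatorname{dist}_{F'}\le\gamma\operatorname{dist}_F$ for every $\mathcal P$-flip $F'$.*

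The next lemma separates a node from an arbitrarily large set, using a flip that was assigned in advance to a few members of that set.

**Lemma C.2.** *For every $\rho$ there are $j,p$ such that, in every $G\in\mathcal G$, one can assign to each $\mathbf a\in V^j$ a flip $F_{\mathbf a}$ with at most $p$ parts so that the following holds. For every nonempty $U\subseteq V$ and $z\notin U$, some $\mathbf a\in U^j$ satisfies $\operatorname{dist}_{F_{\mathbf a}}(z,U)>\rho$.*

*Proof.* Apply Fact C.1(1) with radius $\gamma^2\rho$ and $\varepsilon=1/4$, followed by Fact C.1(2). This gives $p'$ such that every distribution $\omega$ has an $S$-flip $F$, with $|S|\le p'$, satisfying

$$\omega(B_F^{\gamma\rho}(z))\le\tfrac14\quad\text{whenever }\omega(z)=0. \tag{5}$$

Let $\mathcal B$ be the family of all balls of radius $\gamma\rho$ in all $S$-flips of $G$ with $|S|\le p'$. These balls are defined by finitely many formulas with parameters. Hence the VC dimensions of $\mathcal B$ and of its dual are bounded independently of $G$.

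By Vapnik and Chervonenkis (1971), there is a constant $m$ such that every distribution has an $m$-tuple in its support whose empirical distribution approximates it within $1/4$ on all sets in $\mathcal B$. For each $\mathbf b\in V^m$, fix a flip $F'_{\mathbf b}$ satisfying (5) for the empirical distribution of $\mathbf b$.

Now fix $U$ and $z\notin U$, and write $B_{\mathbf b}=B_{F'_{\mathbf b}}^{\gamma\rho}(z)$. For every distribution $\omega$ on $U$, an approximating tuple $\mathbf b\in U^m$ gives $\omega(B_{\mathbf b})\le1/2$. By the minimax theorem, some distribution on $U^m$ satisfies

$$\Pr_{\mathbf b}[u\notin B_{\mathbf b}]\ge\tfrac12\qquad\text{for every }u\in U.$$

These events form a family of bounded VC dimension, by the bound on the dual of $\mathcal B$. The ε-net theorem (Haussler and Welzl, 1987) gives a bounded number of points meeting all of them. That is, for a constant $t$ there are $\mathbf b_1,\dots,\mathbf b_t\in U^m$ such that each $u\in U$ lies outside some $B_{\mathbf b_i}$.

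Set $j=mt$. To every $\mathbf a=(\mathbf b_1,\dots,\mathbf b_t)\in V^j$, assign the flip given by Fact C.1(2) for the common refinement of the partitions of the $F'_{\mathbf b_i}$. This assignment does not depend on $U$ or $z$. For the tuple found above, $B_{F_{\mathbf a}}^\rho(z)\subseteq\bigcap_iB_{\mathbf b_i}$, and this intersection misses $U$. ∎

**Lemma C.3.** *For every $q$ there is $j$ with the following property. For every formula $\psi(x_1,\dots,x_k,z)$ of rank at most $q$, with $k\ge1$, there is $N$ such that each $G\in\mathcal G$ has functions $f_1,\dots,f_N:V^j\to V$ satisfying*

$$
\exists z\,\psi(\mathbf x,z)\ \leftrightarrow\
\bigvee_{n\le N}\ \bigvee_{i_1,\dots,i_j\in[k]}\psi\big(\mathbf x,f_n(x_{i_1},\dots,x_{i_j})\big).
$$

*Proof.* Put $\lambda=7^q$ and apply Lemma C.2 with $\rho=3\lambda$. Fix $F=F_{\mathbf a}$, and add its parts as unary predicates. The edges of $G$ are quantifier-free definable in $F$, so $\psi$ translates to one of finitely many formulas of rank at most $q$ over $F$.

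By Gaifman (1982), such a formula is a Boolean combination of sentences and formulas evaluated in the $(7^q-1)/2$-neighborhood of the free variables. This radius does not depend on $k$. Let $U=\{u_1,\dots,u_k\}$. If $\operatorname{dist}_F(z,U)>\lambda$, then the neighborhood of $(\mathbf u,z)$ is the disjoint union of those of $\mathbf u$ and $z$, with no edges between them. At each quantifier rank, the type of a disjoint union is determined by the types of its parts. So the nodes of $F$ have a number of *local types* bounded in terms of $\psi$ and $p$, and

$$
G\models\psi(\mathbf u,z)\leftrightarrow\psi(\mathbf u,z') \tag{6}
$$

whenever $z,z'$ have the same local type and both are farther than $\lambda$ from $U$.

For each local type $\tau$, greedily choose a set $W_\tau$ of nodes of that type at pairwise distance greater than $2\lambda$. Stop when it has $k+1$ members or is maximal. Let $f_1(\mathbf a),\dots,f_N(\mathbf a)$ list the entries of $\mathbf a$ and the members of all $W_\tau$, with repetitions if necessary.

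Suppose that $G\models\psi(\mathbf u,z)$. If $z\in U$, then $z$ occurs in the list for $(z,\dots,z)$. Otherwise choose $\mathbf a\in U^j$ with $\operatorname{dist}_{F_{\mathbf a}}(z,U)>3\lambda$, and let $\tau$ be the local type of $z$. There are two cases.

- If $|W_\tau|=k+1$, then each $u_i$ is within distance $\lambda$ of at most one member. Some member is therefore farther than $\lambda$ from $U$.
- If $W_\tau$ is maximal, then some member is within distance $2\lambda$ of $z$. It is again farther than $\lambda$ from $U$.

By (6), this member is a witness. The reverse implication is immediate. ∎

**Proposition C.4 (Quantifier elimination).** *For every $q$ there is $j_q$ with the following property. For each formula $\varphi$ of rank at most $q$ with $k\ge1$ free variables, there is a quantifier-free formula, using new function symbols applied to at most $j_q$ variables, that is equivalent to $\varphi$ in a suitable expansion of each $G\in\mathcal G$.*

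*Proof.* Take $j_0=1$ and use induction on $q$. Boolean combinations are immediate. For $\exists z\,\psi$, with $\psi$ of rank at most $q$, apply Lemma C.3 and then replace $\psi$ by its quantifier-free form. In each disjunct, all occurrences of $z$ are replaced by one term in at most $j$ variables. Every resulting term is thus a function of at most $j_{q+1}=j_q+j$ variables, and we give it a new symbol. ∎

*Proof of item (1).* Each atom in Proposition C.4 involves at most $2j_q$ variables. Order the variables of each atom, and let the embedding of a $2j_q$-tuple record the truth value of every atom on the corresponding initial segment of the tuple. The decoder looks up these bits and evaluates the Boolean combination. This gives an encoding of order $2j_q$ on $\mathcal G$.

It remains to represent a tame class by colored graphs containing the original nodes.

- For a nowhere dense class, add a node for each fact, colored by its relation. Join it to each entry through a new node colored by the position. These subdivided incidence graphs are nowhere dense (Braunfeld et al., 2023), and hence monadically dependent.
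- For knowledge graphs, attach to each node $w$ colored copies $w_r^{\mathrm{out}},w_r^{\mathrm{in}}$ for every $r\in R$. Represent $r(w,y)$ by the edge $w_r^{\mathrm{out}}y_r^{\mathrm{in}}$. This is a first-order transduction with copying, so it preserves monadic dependence.

In both cases, translating a formula increases its rank by at most two. Restrict the resulting encoder to the original nodes. ∎

*Proof of item (2).* Let $\delta$ define all bipartite graphs in $\mathcal C$, and refine the coloring to mark the side $B$. The rank of

$$\varphi_k(\mathbf x)=\exists z\,\Big(B(z)\wedge\bigwedge_{i\le k}\delta(x_i,z)\Big)$$

does not depend on $k$. Put $A=[k]\times[N]$ and $B=[N]^k$. Given $Q\subseteq[N]^k$, join each $b\in Q$ to $(1,b_1),\dots,(k,b_k)$, and leave the other members of $B$ isolated. In a hypergraph representing this bipartite graph, $\varphi_k$ holds at $((1,b_1),\dots,(k,b_k))$ exactly when $b\in Q$.

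An encoding of order $k-1$ would determine $Q$ from the embeddings of $A^{k-1}$. This requires $|\Sigma|^{(kN)^{k-1}}\ge2^{N^k}$, which fails for large $N$. Finally, Lemma A.5(1) supplies such a formula $\delta$ for every deletion-closed, somewhere dense class. ∎
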